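\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mPi}{\bm{\Pi}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\zero}{\mathbf{0}}
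\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\noise}{\bm{\xi}}
\newcommand{\D}{\bm{\Delta}}
\newcommand{\Ds}{\bm{\Delta}^{\star}}
\newcommand{\Dh}{\widehat{\bm{\Delta}}}
\newcommand{\Df}{\widehat{\bm{\Delta}}_{\mathrm{FFT}}}
\newcommand{\Sx}{\bm{\Sigma}_{\vx\vx}}
\newcommand{\Sh}{\widehat{\bm{\Sigma}}_{\vx\vx}}
\newcommand{\Se}{\bm{\Sigma}_{\eps\eps}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\opn}[1]{\lVert #1\rVert_2}
\newcommand{\fn}[1]{\lVert #1\rVert_{\mathrm{F}}}
\newcommand{\trunc}[1]{\operatorname{trunc}_r\{#1\}}
\newcommand{\Bias}{\mathsf{Bias}}
\newcommand{\Tail}{\mathsf{Tail}}
\newcommand{\Leak}{\mathsf{Leak}}
\newcommand{\Vari}{\mathsf{Var}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\title{The Excess Risk of LoRA: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-Rank Adaptation (LoRA) fine-tunes a model by adding a matrix of small rank to its weights. Zindari, Mulayoff and Stich bounded its excess risk in linear regression, with one theorem for the overdetermined regime and one for the underdetermined regime. Their proofs perturb a closed-form solution and rely on Gordon's comparison theorem and the Gaussian Poincar\'e inequality. We derive both theorems from a single elementary argument of about one page. It compares the training loss of LoRA with that of one competitor, and controls the noise by multiplying it with one Gaussian vector. The only Gaussian integrals involved are one-dimensional. The resulting bound is slightly stronger than the original ones: it has one term fewer, and the effective rank of the noise replaces the output dimension in the variance.
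\end{abstract}

\section{Introduction}

Large language models are expensive to train, so a single pre-trained model is usually reused for many tasks. \emph{Full fine-tuning (FFT)} adapts it by retraining every weight. \emph{Low-Rank Adaptation (LoRA)}, introduced by Hu et al.~\cite{hu}, freezes the weights and learns a correction of rank at most $r$. The restriction saves memory, and it also limits how much label noise the model can fit.

Zindari, Mulayoff and Stich~\cite{zms} quantified this second effect for linear regression. Their main result is a pair of bounds on the expected excess risk of LoRA \cite[Thms.~2 and~4]{zms}, valid for an arbitrary shift between the two tasks. The proofs write the estimator as a truncated singular value decomposition (SVD), pass from the Frobenius norm to the operator norm, and apply a perturbation bound for truncations. The noise is then whitened and bounded through Gordon's theorem~\cite{gordon} and the Gaussian Poincar\'e inequality. These steps are carried out separately in the two regimes.

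In this work, we prove both bounds at once by more elementary means. We treat the spectral tail of the task shift as extra noise, after which expanding one square controls the estimation error. The Gaussian estimate that remains is proved from scratch in a few lines. Both devices have precedents, credited in Sec.~\ref{sec:related}; our contribution is the short proof they yield together. Sec.~\ref{sec:setting} fixes the model and isolates the two properties of the estimator that we use. Sec.~\ref{sec:risk} states a unified bound and reads off the two theorems of~\cite{zms}. Its complete proof occupies App.~\ref{app:lemma} and App.~\ref{app:main}.

\section{Problem setting and preliminaries}\label{sec:setting}

The model is that of~\cite{zms}. We observe $n$ i.i.d.\ pairs $(\vx_i,\vy_i)\in\R^{d_x}\times\R^{d_y}$ with
\[
\vy_i=\mA^\star\vx_i+\eps_i,\qquad \eps_i\sim\mathcal{N}(\zero,\Se)\ \text{ independent of }\vx_i .
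\]
Stacking samples as columns gives $\mY=\mA^\star\mX+\noise$. The features have a finite second moment $\Sx=\E[\vx\vx^\top]$, with empirical version $\Sh=\frac1n\mX\mX^\top$. The pre-trained model $\mA_0$ is fixed, and the task shift $\Ds=\mA^\star-\mA_0$ is arbitrary.

We write $\opn{\cdot}$ for the operator norm, $\fn{\cdot}$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\dagger$ for the pseudoinverse. Singular values $\sigma_i$ are listed in decreasing order and padded with zeros. The matrix $\trunc{\mM}$ consists of the first $r$ terms of an SVD of $\mM$, so its rows lie in the row space of $\mM$. Set
\[
m=\min\{n,d_x\},\qquad \mP=\mX\mX^\dagger,\qquad \mP^\perp=\mI-\mP,\qquad \mPi=\mX^\dagger\mX .
\]
Thus $\mP$ and $\mPi$ are the orthogonal projections onto the column and row spaces of $\mX$. Both have rank at most $m$, and $\mP\mX=\mX=\mX\mPi$. An SVD of $\mX$ shows that $\Sh^\dagger=n(\mX^\dagger)^\top\mX^\dagger$, whence
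\begin{equation}\label{eq:kappa}
\kappa:=\lmax\big(\Sx\Sh^\dagger\big)=\lmax\big(\Sx^{1/2}\Sh^\dagger\Sx^{1/2}\big)=n\,\opn{\mX^\dagger\Sx^{1/2}}^2 .
\end{equation}

\subsection{Full fine-tuning}

FFT minimizes the training loss $L(\D)=\fn{\mY-(\mA_0+\D)\mX}^2$ over all updates $\D$. The minimizer of least Frobenius norm is $\Df=(\mY-\mA_0\mX)\mX^\dagger$.

\subsection{LoRA fine-tuning}

LoRA minimizes the same loss under a rank constraint. We call a measurable function $\Dh$ of the data a \emph{LoRA solution} if
\begin{equation}\label{eq:lora}
\Dh\ \text{ minimizes } L \text{ over }\{\D:\rank(\D)\le r\},\qquad\text{and}\qquad \Dh=\Dh\mP .
\end{equation}
The estimator of~\cite{zms} is the constrained minimizer of least Frobenius norm, which is also described there by a formula of Sondermann~\cite{sondermann}. Either description implies~\eqref{eq:lora} (see proof in App.~\ref{app:solution}).

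\begin{proposition}[LoRA solution]\label{prop:solution}
Every rank-constrained minimizer of least Frobenius norm satisfies~\eqref{eq:lora}. So does $\trunc{\Df\Sh^{1/2}}(\Sh^{1/2})^\dagger$, however ties in the truncation are broken.
\end{proposition}

The formula serves only to identify the estimator, and the analysis never uses it.

\subsection{Expected excess risk}

Let $\risk(\mA)=\E\|\mA\vx-\vy\|^2$ be the risk of a fixed matrix on a fresh sample. The fresh noise is centered and independent of $\vx$, so $\risk(\mA)-\risk(\mA^\star)=\fn{(\mA-\mA^\star)\Sx^{1/2}}^2$. Averaging over the training set, the quantity to be bounded is
\[
\exc:=\E\big[\risk(\mA_0+\Dh)\big]-\risk(\mA^\star)=\E\,\fn{(\Dh-\Ds)\Sx^{1/2}}^2 .
\]
Expectations of nonnegative variables may be infinite, with the convention $0\cdot\infty=0$.

\section{Excess risk analysis}\label{sec:risk}

Our bound involves four quantities:
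\begin{align*}
\Bias&=\E\,\fn{\Ds\mP^\perp\Sx^{1/2}}^2, &
\Tail&=\lmax(\Sx)\sum_{i=r+1}^{\min\{m,d_y\}}\sigma_i^2(\Ds),\\
\Leak&=r\,\sigma_{r+1}^2(\Ds)\,\E\big[\lmax(\Sh)\,\kappa\big], &
\Vari&=\frac rn\big(m\,\lmax(\Se)+\Tr\Se\big)\,\E[\kappa].
\end{align*}
The first measures the part of the shift that the training inputs do not reveal, and the second the part that rank $r$ cannot represent. The third and fourth measure how far this spectral tail and the label noise, respectively, pull the fitted update off course. The following result holds in both regimes (see proof in App.~\ref{app:main}).

\begin{theorem}[LoRA excess risk]\label{thm:main}
For all $n,d_x,d_y,r\ge1$, every LoRA solution satisfies
\begin{equation}\label{eq:main}
\sqrt{\exc}\ \le\ \sqrt{\Bias}+\sqrt{\Tail}+\sqrt{8\,\Leak}+\sqrt{24\,\Vari}.
\end{equation}
\end{theorem}

No rank assumption is placed on $\mX$, $\Sx$ or $\Se$. To reach the form used in~\cite{zms}, apply Cauchy--Schwarz with $1+1+8+48=58$, and use $\Tr\Se\le d_y\lmax(\Se)$:
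\begin{equation}\label{eq:additive}
\exc\le58\big(\Bias+\Tail+\Leak+\tfrac12\Vari\big),\qquad
\tfrac12\Vari\le\frac{r\max\{m,d_y\}}{n}\lmax(\Se)\,\E[\kappa].
\end{equation}

\subsection{Overdetermined (underparameterized) regime}

When $n\ge d_x$, the setting of~\cite{zms} has $\Sh$ invertible almost surely. Then $m=d_x$ and $\mP=\mI$, so $\Bias=0$ and~\eqref{eq:additive} reads as follows.

\begin{corollary}[Overdetermined case]\label{cor:over}
If $n\ge d_x$ and $\Sh$ is almost surely invertible, then
\begin{align*}
\frac{\exc}{58}\le{}&\frac{r\max\{d_x,d_y\}}{n}\lmax(\Se)\,\E\big[\lmax(\Sx\Sh^{-1})\big]
+\lmax(\Sx)\sum_{i=r+1}^{\min\{d_x,d_y\}}\sigma_i^2(\Ds)\\
&+r\,\sigma_{r+1}^2(\Ds)\,\E\big[\lmax(\Sh)\lmax(\Sx\Sh^{-1})\big].
\end{align*}
\end{corollary}

This implies \cite[Thm.~2]{zms}, which is the same bound, up to an absolute constant, with the additional nonnegative term $r\sigma_{r+1}^2(\Ds)\lmax(\Sx)$ on the right.

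\subsection{Underdetermined (overparameterized) regime}

When $n<d_x$ we have $m=n$, and the bias term of~\eqref{eq:additive} stays.

\begin{corollary}[Underdetermined case]\label{cor:under}
If $n<d_x$, then
\begin{align*}
\frac{\exc}{58}\le{}&\E\,\fn{\Ds\mP^\perp\Sx^{1/2}}^2+\frac{r\max\{n,d_y\}}{n}\lmax(\Se)\,\E\big[\lmax(\Sx\Sh^{\dagger})\big]\\
&+\lmax(\Sx)\sum_{i=r+1}^{\min\{n,d_y\}}\sigma_i^2(\Ds)
+r\,\sigma_{r+1}^2(\Ds)\,\E\big[\lmax(\Sh)\lmax(\Sx\Sh^{\dagger})\big].
\end{align*}
\end{corollary}

This implies \cite[Thm.~4]{zms}, which carries the same additional term. For a comparison with FFT, the form~\eqref{eq:main} is more informative. The excess risk of FFT equals $\Bias$ plus a variance term \cite[Thm.~3]{zms}, and this shared bias enters~\eqref{eq:main} with coefficient one. Moreover, $\Vari$ involves the effective rank $\Tr\Se/\lmax(\Se)$ in place of $d_y$.

\section{Related work}\label{sec:related}

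Several papers study LoRA theoretically. Zeng and Lee~\cite{zeng} ask what rank is needed to represent a target network. Arunan~J~\cite{arunan} uses local Rademacher complexity to obtain a rate of order $rd\log(n)/n$ for $d\times d$ adapters. That result assumes a bounded loss, bounded inputs and a target of rank at most $r$, so it does not cover the present setting. The only earlier proofs of \cite[Thms.~2 and~4]{zms} that we know of are the original ones, and Table~\ref{tab:compare} sets them beside ours. We keep from~\cite{zms} the separation of $\Ds\mP^\perp$ and the choice of $\trunc{\Ds\mP}$ as an intermediate target.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs. Lemma numbers in the middle column refer to~\cite{zms}.}\label{tab:compare}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Task & Zindari et al.~\cite{zms} & This paper\\
\midrule
Describe the estimator & closed form (Lemmas 1, 7, 9) & the two properties in~\eqref{eq:lora}\\
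Bound its error & perturbation, change of norm (Lemmas 2, 11) & one expanded square\\
Prepare the noise & whitening, dimension reduction (Lemma 10) & not needed\\
Bound the noise & Gordon and Poincar\'e, quoted (Lemmas 3, 4) & two scalar integrals, Jensen\\
Cover both regimes & two computations & one computation\\
\bottomrule
\end{tabular}
\end{table}

In statistics, problem~\eqref{eq:lora} is known as reduced-rank regression~\cite{izenman}. The closest argument to ours is that of Bunea, She and Wegkamp \cite[Thm.~5]{bsw}. They compare training losses, project the noise, and use that a difference of feasible matrices has rank at most $2r$; our display~\eqref{eq:basic} is this argument. We depart from it in two ways. First, they expand around the true regression function, so the whole spectral tail appears in the training norm. Converting that bound directly to test error multiplies the whole tail by $\lmax(\Sh)\kappa$, whereas the theorems of~\cite{zms} allow this factor only on $r\sigma_{r+1}^2(\Ds)$. We expand around the competitor and move the tail into the noise, a device familiar from sparse and low-rank recovery~\cite{cosamp,admira}. Second, their Gaussian noise bound \cite[Lemma~3]{bsw} quotes the expected norm of a Gaussian matrix and Borell's inequality, while ours is proved directly.

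The inequality in Lemma~\ref{lem:noise} is itself classical, and follows from Gaussian comparison~\cite{gordon} and concentration. Linearizing a squared norm with an auxiliary Gaussian vector is also a known technique, used for instance by Hsu, Kakade and Zhang~\cite{hkz}. Operator norms have been bounded by averaging over random test vectors in PAC-Bayesian form~\cite{catoni,zhivotovskiy}, through averaged moment generating functions~\cite{liu}, and through high moments~\cite{bahmani,dartois}. Our proof of the lemma belongs to this family. It is short because a Gaussian matrix applied to a Gaussian vector has an explicit law.

\section{Conclusion}

Both excess risk bounds of~\cite{zms} follow from one comparison of training losses and an elementary second-moment estimate for the noise. The argument needs no formula for the estimator, no perturbation bound for truncations, and no Gaussian comparison, concentration or covering theorem.

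\paragraph{Limitations and future work.}
As in the original theorems, the design enters through expectations involving $\kappa$, which can be infinite near $n=d_x$. We do not revisit their asymptotic evaluation in~\cite{zms}, and we have not optimized the constants. It would be useful to know for which designs $\Leak$ can be absorbed into the other terms.

\clearpage
\appendix
\renewcommand{\thesection}{\Roman{section}}
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\section{A useful lemma}\label{app:lemma}

For $z\sim\mathcal{N}(0,1)$ we have $\E\,e^{tz}=e^{t^2/2}$ and $\E\,e^{z^2/4}=\sqrt2$. By Jensen's inequality, the second identity gives $\E\,e^{\mu z^2/4}\le2^{\mu/2}$ for $0\le\mu\le1$.

\begin{lemma}[Projected noise]\label{lem:noise}
Let $\noise\in\R^{d_y\times n}$ have i.i.d.\ $\mathcal{N}(\zero,\Se)$ columns, and let $\mPi\in\R^{n\times n}$ be a fixed orthogonal projection of rank $k$. Then
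\[
\E\,\opn{\noise\mPi}^2\le3\big(k\,\lmax(\Se)+\Tr\Se\big).
\]
\end{lemma}

\begin{proof}
The case $\Se=\zero$ is trivial, so rescale to $\lmax(\Se)=1$. Draw $\vg\sim\mathcal{N}(\zero,\mPi)$ and $\eps\sim\mathcal{N}(\zero,\Se)$, independently of each other and of $\noise$. We claim that
\[
\E\,e^{\opn{\noise\mPi}^2/8}
\ \overset{\text{(a)}}{\le}\ \E\,e^{\|\noise\vg\|/2}
\ \overset{\text{(b)}}{=}\ \E\,e^{\|\vg\|\|\eps\|/2}
\ \le\ \E\,e^{(\|\vg\|^2+\|\eps\|^2)/4}
\ \overset{\text{(c)}}{\le}\ 2^{(k+\Tr\Se)/2}.
\]
For (a), condition on $\noise$ and let $\vu$ be a unit top left singular vector of $\noise\mPi$. Then $\|\noise\vg\|\ge\vu^\top\noise\vg$, and the right side is $\mathcal{N}(0,\opn{\noise\mPi}^2)$. For (b), condition on $\vg$. Both $\noise\vg=\sum_ig_i\eps_i$ and $\|\vg\|\eps$ are then $\mathcal{N}(\zero,\|\vg\|^2\Se)$. For (c), note that $\|\vg\|^2+\|\eps\|^2$ has the law of $\sum_j\mu_jz_j^2$, where the $z_j$ are independent standard Gaussians and the $\mu_j\in[0,1]$ are the eigenvalues of $\mPi$ and of $\Se$.

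Taking logarithms and applying Jensen's inequality gives $\E\,\opn{\noise\mPi}^2\le(4\ln2)(k+\Tr\Se)$, and $4\ln2<3$.
\end{proof}

\section{Excess risk analysis for LoRA}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{The competitor.}
Write $\Ds\mP=\mB+\mT$ with $\mB=\trunc{\Ds\mP}$, so that $\mB=\mB\mP$. The matrix $\Ds\mP$ has rank at most $\min\{m,d_y\}$, and $\sigma_i(\Ds\mP)\le\sigma_i(\Ds)$ for all $i$ because $\Ds\mP(\Ds)^\top\preceq\Ds(\Ds)^\top$. Since $\mT$ consists of the SVD terms after the $r$-th,
\begin{equation}\label{eq:tail}
\opn{\mT}\le\sigma_{r+1}(\Ds),\qquad \fn{\mT\Sx^{1/2}}^2\le\Tail .
\end{equation}

\textbf{Comparing training losses.}
Put $\mH=(\Dh-\mB)\mX$ and $\mN=\mT\mX+\noise$. As $\mY-\mA_0\mX=\Ds\mP\mX+\noise=\mB\mX+\mN$, the inequality $L(\Dh)\le L(\mB)$ says that $\fn{\mN-\mH}^2\le\fn{\mN}^2$. Expand the square, and use $\mH=\mH\mPi$ and $\rank(\mH)\le2r$:
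\begin{equation}\label{eq:basic}
\fn{\mH}^2\le2\langle\mN,\mH\rangle=2\langle\mN\mPi,\mH\rangle
\le2\,\opn{\mN\mPi}\sum_{i\le2r}\sigma_i(\mH)
\le\sqrt{8r}\,\opn{\mN\mPi}\,\fn{\mH}.
\end{equation}
The last two steps insert the SVD $\mH=\sum_i\sigma_i(\mH)\vu_i\vv_i^\top$ and apply Cauchy--Schwarz. Now $\mN\mPi=\mT\mX+\noise\mPi$ and $\opn{\mX}^2=n\lmax(\Sh)$, so \eqref{eq:tail} and~\eqref{eq:basic} give
\begin{equation}\label{eq:H}
\fn{\mH}\le\sqrt{8r}\,\Big(\sigma_{r+1}(\Ds)\sqrt{n\lmax(\Sh)}+\opn{\noise\mPi}\Big).
\end{equation}

\textbf{Passing to the test error.}
We have $\mH\mX^\dagger=(\Dh-\mB)\mP=\Dh-\mB$, and therefore
\[
\Ds-\Dh=\Ds\mP^\perp+\mT-\mH\mX^\dagger .
\]
By~\eqref{eq:kappa}, $\fn{\mH\mX^\dagger\Sx^{1/2}}\le\fn{\mH}\sqrt{\kappa/n}$. Together with \eqref{eq:tail} and~\eqref{eq:H}, this yields, for every training set,
\begin{align*}
\fn{(\Dh-\Ds)\Sx^{1/2}}\le{}&\fn{\Ds\mP^\perp\Sx^{1/2}}+\sqrt{\Tail}\\
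&+\sigma_{r+1}(\Ds)\sqrt{8r\,\lmax(\Sh)\,\kappa}+\sqrt{8r\kappa/n}\;\opn{\noise\mPi}.
\end{align*}
Apply the triangle inequality in $L^2$. The left side has norm $\sqrt{\exc}$, and the first three terms on the right have norms $\sqrt{\Bias}$, $\sqrt{\Tail}$ and $\sqrt{8\,\Leak}$. In the fourth, $\kappa$ and $\mPi$ are functions of $\mX$, which is independent of $\noise$. Lemma~\ref{lem:noise}, applied conditionally on $\mX$ with $k\le m$, bounds its norm by $\sqrt{24\,\Vari}$.
\end{proof}

\section{Identification of the explicit solution}\label{app:solution}

\begin{proof}[Proof of Proposition~\ref{prop:solution}]
If $\Dh$ is a rank-constrained minimizer, then so is $\Dh\mP$, because $\mP\mX=\mX$. Since $\fn{\Dh}^2=\fn{\Dh\mP}^2+\fn{\Dh\mP^\perp}^2$, a minimizer of least norm has $\Dh\mP^\perp=\zero$.

For the formula, put $\mS=\Sh^{1/2}$, $\mM=\Df\mS$ and $\Dh=\trunc{\mM}\mS^\dagger$. From $\mS\mS^\dagger=\mS^\dagger\mS=\mP$ and $\mM=\mM\mP$ we get $\Dh\mP=\Dh$ and $\Dh\mS=\trunc{\mM}$. The FFT residual $(\mY-\mA_0\mX)(\mI-\mPi)$ is orthogonal to $(\D-\Df)\mX$ for every $\D$, so
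\[
L(\D)=L(\Df)+\fn{(\D-\Df)\mX}^2=L(\Df)+n\fn{\D\mS-\mM}^2 .
\]
The Eckart--Young theorem~\cite{eckart} states that $\trunc{\mM}$ is nearest to $\mM$ in Frobenius norm among matrices of rank at most $r$. Every feasible $\D$ has $\rank(\D\mS)\le r$, so the feasible matrix $\Dh$ is a minimizer.
\end{proof}

\end{document}
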